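\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\SW}{P_{\rm SW}}
\newcommand{\HB}{P_{\rm HB}}
\newcommand{\SB}{P_{\rm SB}}

\begin{document}

\title{Single-bond versus Swendsen-Wang dynamics:\\
the sharp spectral gap bound, sweeps,\\ and uniform mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
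\maketitle

\begin{abstract}
We prove three comparison theorems for the random-cluster model with integer
$q\ge1$ on an arbitrary graph with $m$ edges. First, the Swendsen-Wang spectral gap
is at most $2m$ times that of the lazy heat-bath dynamics. This replaces Ullrich's
factor $16m\log m$, and $2$ is the best absolute constant. Second, the edges need not
be chosen at random: the Swendsen-Wang gap is at most $2\lceil\log_2(m+1)\rceil^2$
times the gap of one heat-bath sweep through the edges in any fixed order. Earlier
comparison theorems give a factor of order $m^2\log m$ here. Third, for fixed $p$ and
$q$, the uniform ($L_\infty$) mixing time of the heat-bath dynamics is at most
$O(m\log m)$ times the uniform mixing time of the Swendsen-Wang dynamics. This saves
the factor $m$ that is lost by passing through spectral gaps.
\end{abstract}

\section{Introduction}

There are two classical ways to simulate the random-cluster model. One updates a
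single edge at a time, as proposed by Sweeny \cite{Sw}. The other is the
Swendsen-Wang dynamics (SW) \cite{SW}, which uses an auxiliary Potts configuration
to update all edges at once. Each has been analyzed in many situations; see
\cite{BS2,BCPSV,GL} for the square lattice and \cite{GJ,FGZ} for the Ising case on
general graphs. Usually only one of the two chains is accessible to a given method,
and the result is carried over to the other by comparison.

The standard tools for this are due to Ullrich. He showed that SW is not slower than
a single-bond update \cite{U2}, and that on a graph with $m$ edges its spectral gap
exceeds that of the heat-bath dynamics by a factor of at most $16m\log m$ \cite{U1};
see also \cite{U3}. Blanca and Sinclair \cite{BS1} extended the latter bound to the
Chayes-Machta dynamics. As far as we know, its order has not been improved. For total
variation mixing times, Blanca, Sinclair and Zhang \cite{BSZ} gave a refined
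comparison, which for fixed $p$ still loses a factor of order at least $m^2$. A sharp
comparison of SW with the single-\emph{spin} dynamics on graphs of bounded degree was
recently obtained in \cite{BGPZ}.

In this article we determine the optimal factor in the theorem of \cite{U1}. We then
extend the comparison in two directions, to deterministic update orders and to
uniform mixing times.

We begin with the definitions. Let $G=(V,E)$ be a finite graph with $m=\abs{E}\ge1$
edges, where parallel edges are allowed. For $p\in(0,1)$ and $q\in\N$, the
\emph{random-cluster} (RC) measure is
\[
\mu(A)\;=\;\frac1Z\left(\frac p{1-p}\right)^{\abs A}q^{c(A)},\qquad A\subseteq E,
\]
where $c(A)$ counts the connected components of $(V,A)$. For a coloring
$\sigma\in\{1,\dots,q\}^V$ let $E(\sigma)$ be the set of edges whose endpoints have
equal colors. The \emph{FKES measure} (Fortuin-Kasteleyn-Edwards-Sokal, see
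\cite{ES,Gr})
\[
\nu(\sigma,A)\;=\;\frac1Z\left(\frac p{1-p}\right)^{\abs A},\qquad A\subseteq E(\sigma),
\]
has $\mu$ and the $q$-state Potts measure as its marginals.

One step of the \emph{Swendsen-Wang dynamics} $\SW$ gives independent uniform colors
to the components of $(V,A)$, which produces a coloring $\sigma$. The new state
contains each edge of $E(\sigma)$ independently with probability $p$. The
\emph{single-bond dynamics} $\SB$ colors in the same way, but resamples only one
uniformly chosen edge.

Let $P_e$ be the heat-bath update of the edge $e$, which resamples the state of $e$
from $\mu$ conditioned on all other edges. As in \cite{U1}, the \emph{heat-bath
dynamics} is the lazy chain
\[
\HB\;=\;\frac12\,I+\frac1{2m}\sum_{e\in E}P_e .
\]
The \emph{spectral gap} $\lambda(P)$ of an ergodic chain is one minus the largest
modulus of an eigenvalue of $P$ other than $1$. Our first result is the following.

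\begin{theorem}\label{th:gap}
For every graph with $m$ edges, every $p\in(0,1)$ and every $q\in\N$,
\[
\lambda(\SW)\;\le\;m\,\lambda(\SB)\;\le\;2m\,\lambda(\HB).
\]
On trees the first inequality is an equality. For each $q$, the constant $2$ in
$\lambda(\SW)\le 2m\,\lambda(\HB)$ is the smallest one that is valid for all $p$.
\end{theorem}

The proof is short. It uses the joint representation of \cite{U2,U1}, but replaces
the coupon collector argument of \cite{U1} by the Efron-Stein inequality \cite{EfS}.

In simulations the edges are often visited in a fixed order. We call a finite
sequence $w=(w_1,\dots,w_n)$ of edges a \emph{schedule} if each edge occurs in it at
least once. The corresponding \emph{sweep} is the chain
\[
P_w\;=\;P_{w_1}P_{w_2}\cdots P_{w_n},
\]
which need not be reversible. The main case is an ordering of $E$, where $n=m$.

\begin{theorem}\label{th:sweep}
For every graph with $m$ edges, every $p\in(0,1)$, $q\in\N$ and every schedule $w$,
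\[
\lambda(\SW)\;\le\;2\,\lceil\log_2(m+1)\rceil^2\;\lambda(P_w).
\]
\end{theorem}

Thus, up to a squared logarithm, one sweep relaxes at least as fast as one SW step,
however badly the order is chosen. This does not follow from Theorem~\ref{th:gap} by
a general argument. For Gibbs samplers with $m$ coordinates, Gaitonde and Mossel
\cite{GM} bound the gap of a sweep from below by a constant times $1/m$ times the gap
of a \emph{single} random update, and in that generality a polynomial loss is
unavoidable. Together with \cite{U1}, their theorem gives the factor $O(m^2\log m)$
in Theorem~\ref{th:sweep}. Much better bounds on sweeps are known for spin systems on
graphs of bounded degree, see \cite{BCSV,BR}. In the RC model, however, the update of
one edge may depend on all other edges.

Next we turn to mixing times. Let
\begin{align*}
\tau(P)&=\min\Bigl\{t:\ \max_A\sum_B\abs{P^t(A,B)-\mu(B)}\le\ee^{-1}\Bigr\},\\
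\tau_\infty(P)&=\min\Bigl\{t:\ \max_{A,B}\Bigl|\frac{P^t(A,B)}{\mu(B)}-1\Bigr|\le\ee^{-1}\Bigr\}
\end{align*}
be the \emph{mixing time} and the \emph{uniform mixing time}. We write $\alpha(P)$
for the log-Sobolev constant, see Section~\ref{sec:gap}.

\begin{theorem}\label{th:mix}
Consider any graph with $m$ edges, $p\in(0,1)$ and $q\in\N$, and put
$b=\log\frac{q}{p(1-p)}$. Then
\begin{align*}
\tau(\HB)\;&\le\;\bigl\lceil\,8m\,(3+\log(bm))\;\tau_\infty(\SW)\,\bigr\rceil,\\
\tau_\infty(\HB)\;&\le\;\bigl\lceil\,12\,b\,m\,(3+\log(bm))\;\tau_\infty(\SW)\,\bigr\rceil,\\
\alpha(\HB)^{-1}\;&\le\;24\,b\,m\;\tau_\infty(\SW).
\end{align*}
\end{theorem}

For fixed $p$ and $q$, the factor $m\log m$ of \cite{U1} therefore holds for uniform
mixing times. Converting the gap bound of \cite{U1} would give $m^2\log m$. The order
$m\log m$ in the first inequality cannot be lowered in general
(Remark~\ref{rem:sharp}). We stress that the right-hand sides contain the uniform
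mixing time of SW. We do not prove these bounds with $\tau(\SW)$ in its place.

The comparisons with $\HB$ and $P_w$ also hold for real $q\ge1$, with the
Chayes-Machta dynamics instead of SW (Remark~\ref{rem:CM}).

Finally, let $\Z_L^2$ be the square grid with $L\times L$ vertices and let
$p_c(q)=\sqrt q/(1+\sqrt q)$. Theorem~\ref{th:sweep}, planar duality and the results
of \cite{BCPSV} give the following.

\begin{corollary}\label{coro:square}
Let $q\ge2$ be an integer and $p\ne p_c(q)$. There is a constant $c=c(p,q)$ such that
for all $L\ge2$ and every schedule $w$ on $\Z_L^2$,
\[
\lambda(P_w)^{-1}\;\le\;c\,(\log L)^2 .
\]
\end{corollary}

The article is organized as follows. Section~\ref{sec:gap} collects standard facts on
gaps, entropy and mixing times. In Section~\ref{sec:joint} we express the algorithms
by projections on the FKES model. Theorems~\ref{th:gap} and~\ref{th:sweep} are proved
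in Section~\ref{sec:proof12}, Theorem~\ref{th:mix} in Section~\ref{sec:proof3}, and
Corollary~\ref{coro:square} in Section~\ref{sec:square}.

\section{Spectral gap, entropy and mixing time}\label{sec:gap}

A transition matrix $P$ with stationary measure $\mu$ acts on $L_2(\mu)$ by
$Pf(A)=\sum_BP(A,B)f(B)$. Let $S_\mu$ be the orthogonal projection onto the
constants. For ergodic $P$,
\begin{equation}\label{eq:norm}
\lambda(P)\;\ge\;1-\norm{P-S_\mu}.
\end{equation}
If $P$ is also self-adjoint and positive semidefinite, then
\begin{equation}\label{eq:var}
\lambda(P)\;=\;\min\bigl\{\ip f{(I-P)f}:\ S_\mu f=0,\ \norm f=1\bigr\}.
\end{equation}

For a function $F\ge0$ and a random variable $Y$ on a finite probability space, let
\[
\Ent(F)=\Ex\Bigl[F\log\frac F{\Ex F}\Bigr],\qquad
\Ent(F\mid Y)=\Ent(F)-\Ent\bigl(\Ex[F\mid Y]\bigr).
\]
The number $\Ent(F\mid Y)$ is the average over $y$ of the entropy of $F$ under the
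conditional law given $Y=y$. We use the following facts. The first three can be found
in \cite[Chapter~4]{BLM}.

\begin{itemize}
\item[(E1)] $\Ent$ is convex and does not increase under conditional expectations.
In particular, $\Ent(F\mid Y,Y')\le\Ent(F\mid Y)$.
\item[(E2)] If $F$ is a function of independent variables $X_1,\dots,X_m$, then
$\Ent(F)\le\sum_i\Ent(F\mid (X_j)_{j\ne i})$.
\item[(E3)] If $\Ex F=1$, then $(\Ex\abs{F-1})^2\le2\Ent(F)$ (Pinsker's inequality).
\item[(E4)] If every point has probability at least $s$, then
$\Ent(F^2)\le(2+\log\frac1s)\Var(F)$ for all real $F$.
\end{itemize}
The last one follows from Rothaus' inequality
$\Ent(F^2)\le\Ent((F-\Ex F)^2)+2\Var(F)$, see \cite{Ro}, because
$(F-\Ex F)^2\le\Var(F)/s$ pointwise.

The \emph{log-Sobolev constant} $\alpha(P)$ is the largest $\alpha$ such that
$\alpha\Ent(f^2)\le\ip f{(I-P)f}$ for all $f$. We need a discrete-time form of a
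theorem of Diaconis and Saloff-Coste.

\begin{lemma}\label{lemma:DSC}
Let $P$ be ergodic, reversible with respect to $\mu$ and positive semidefinite.
Suppose that $\min_A\mu(A)\ge\ee^{-K}$ with $K\ge1$. Then
\[
\tau_\infty(P)\;\le\;\Bigl\lceil\frac{3+\log K}{2\alpha(P)}\Bigr\rceil .
\]
\end{lemma}

\begin{proof}
Let $h_s^A(B)=\ee^{-s(I-P)}(A,B)/\mu(B)$. By \cite[Lemma~3.1 and Theorem~3.7]{DSC} we
have $2\alpha(P)\le\lambda(P)$ and, for $c>0$,
\[
\norm{h_s^A-1}\le\ee^{1-c}\qquad\text{whenever}\qquad
s\ge\frac{\log K}{4\alpha(P)}+\frac c{\lambda(P)} .
\]
(If $\mu(A)>\ee^{-1}$, this already follows from $\norm{h_0^A-1}\le\ee$.) With $c=3/2$
we get $\|h_{t/2}^A-1\|^2\le\ee^{-1}$ for $t\ge(3+\log K)/(2\alpha(P))$.

Let $(\phi_i)$ be an orthonormal eigenbasis of the mean-zero functions, with
eigenvalues $\xi_i\in[0,1)$. The Cauchy-Schwarz inequality and
$\xi_i\le\ee^{-(1-\xi_i)}$ give
\[
\Bigl|\frac{P^t(A,B)}{\mu(B)}-1\Bigr|=\Bigl|\sum_i\xi_i^t\phi_i(A)\phi_i(B)\Bigr|
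\le\max_{A'}\sum_i\ee^{-t(1-\xi_i)}\phi_i(A')^2=\max_{A'}\|h_{t/2}^{A'}-1\|^2 .
\]
\end{proof}

\section{Joint representation of the algorithms}\label{sec:joint}

We use the representation introduced in \cite{U2}, written in terms of conditional
expectations. From now on $(\sigma,A)$ has law $\nu$, and we regard $L_2(\mu)$ as the
subspace of $L_2(\nu)$ of functions that depend only on $A$. We abbreviate
$A\cup\{e\}$ to $A\cup e$, and likewise for $A\setminus e$. For $F\in L_2(\nu)$ define
the orthogonal projections
\[
MF=\Ex[F\mid A],\qquad \T F=\Ex[F\mid\sigma],\qquad T_eF=\Ex[F\mid\sigma,A\setminus e].
\]
The two halves of a SW step sample from the two conditional laws of $\nu$. Hence, for
$f\in L_2(\mu)$,
\[
\SW f=M\T f,\qquad \SB f=\frac1m\sum_{e\in E}MT_ef,\qquad P_ef=\Ex[f\mid A\setminus e].
\]
Since $Mf=f$, the operators $\SW$, $\SB$ and $\HB$ are self-adjoint and positive
semidefinite on $L_2(\mu)$, and
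\begin{equation}\label{eq:forms}
\begin{split}
\ip f{(I-\SW)f}&=\norm{f-\T f}^2,\\
m\ip f{(I-\SB)f}&=\sum_{e\in E}\norm{f-T_ef}^2,\\
2m\ip f{(I-\HB)f}&=\sum_{e\in E}\norm{f-P_ef}^2 .
\end{split}
\end{equation}
Moreover, $P_ef$ depends only on $A\setminus e$, so
\begin{equation}\label{eq:TP}
(I-T_e)P_ef=0 .
\end{equation}

Explicitly,
\begin{equation}\label{eq:Pe}
P_ef(A)=(1-r_e(A))\,f(A\setminus e)+r_e(A)\,f(A\cup e),
\end{equation}
where $r_e(A)=p$ if the endpoints of $e$ are connected in $(V,A\setminus e)$, and
$r_e(A)=p/(p+q(1-p))$ otherwise. As $q\ge1$, the function $r_e$ is increasing with
respect to inclusion. Both $r_e$ and $1-r_e$ are at least $p(1-p)/q=\ee^{-b}$.
Revealing the edges one after another, we obtain
\begin{equation}\label{eq:min}
\min_A\mu(A)\;\ge\;\ee^{-bm}.
\end{equation}

The property of $\nu$ on which all our results rest is that \emph{the states of the
edges are independent given $\sigma$}. It yields the usual martingale decomposition.

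\begin{lemma}\label{lemma:D}
Let $e_1,\dots,e_m$ be any ordering of $E$ and put
\[
D_j=T_{e_1}\cdots T_{e_{j-1}}(I-T_{e_j}),\qquad j=1,\dots,m.
\]
Then the $D_j$ are orthogonal projections with mutually orthogonal ranges, and for
$f\in L_2(\mu)$,
\[
\ip f{(I-\SW)f}=\sum_{j=1}^m\norm{D_jf}^2,\qquad\qquad D_jP_{e_j}f=0 .
\]
\end{lemma}

\begin{proof}
For fixed $\sigma$, the operator $T_e$ integrates out one coordinate of a product
measure. So the $T_e$ commute and their product is $\T$. Each $D_j$ is thus a product
of commuting orthogonal projections. For $i<j$, the product $D_iD_j$ contains the
factor $(I-T_{e_i})T_{e_i}=0$. The sum $\sum_jD_j$ telescopes to $I-\T$. The two
identities now follow from \eqref{eq:forms} and \eqref{eq:TP}.
\end{proof}

\section{Proof of Theorems~\ref{th:gap} and \ref{th:sweep}}\label{sec:proof12}

Theorem~\ref{th:gap} will follow directly from Lemma~\ref{lemma:D}. The difficulty in
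Theorem~\ref{th:sweep} is that a sweep applies each update to a different function,
namely the result of the preceding updates. A product of $m$ projections can move a
vector a long way while hardly decreasing its norm. We first show that this cannot
happen to increasing functions, and then use a dyadic decomposition to control the
remaining motion.

\subsection{Technical lemmas}

We call $f$ \emph{increasing} if $A\subseteq B$ implies $f(A)\le f(B)$. Part (i) of the
next lemma is the well-known mechanism behind the censoring and comparison
inequalities of Peres and Winkler \cite{PW} and Fill and Kahn \cite{FK}.

\begin{lemma}\label{lemma:mon}
Let $f,g\in L_2(\mu)$ be increasing.
\begin{enumerate}
\item[\rm(i)] For each $e\in E$, the function $P_ef$ is increasing and
$\ip{f-P_ef}g\ge0$.
\item[\rm(ii)] Let $w_1,\dots,w_n$ be edges, $f_0=f$ and $f_k=P_{w_k}f_{k-1}$. Then
\[
\norm{f_i-f_j}^2\;\le\;\norm{f_i}^2-\norm{f_j}^2\qquad\text{for all }0\le i\le j\le n.
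\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $A\subseteq B$, formula \eqref{eq:Pe} and $r_e(A)\le r_e(B)$ give
\[
P_ef(A)\le(1-r_e(A))f(B\setminus e)+r_e(A)f(B\cup e)\le P_ef(B).
\]
Conditioning on $A\setminus e$, we also find
\[
\ip{f-P_ef}g=\Ex\Bigl[r_e(1-r_e)\bigl(f(A\cup e)-f(A\setminus e)\bigr)
\bigl(g(A\cup e)-g(A\setminus e)\bigr)\Bigr]\ge0 .
\]
This proves (i). In particular all $f_k$ are increasing, and therefore
\[
\norm{f_i}^2-\norm{f_j}^2-\norm{f_i-f_j}^2=2\ip{f_i-f_j}{f_j}
=2\sum_{k=i+1}^j\ip{f_{k-1}-P_{w_k}f_{k-1}}{f_j}\ge0 .
\]
\end{proof}

It is enough to consider increasing functions, by a standard argument for monotone
chains (compare \cite{Na}).

\begin{lemma}\label{lemma:eigen}
Let $w$ be a schedule with $\xi:=\norm{P_w-S_\mu}^2>0$. Then there is an increasing
$f$ with $S_\mu f=0$, $\norm f=1$ and $\norm{P_w^*f}^2=\xi$.
\end{lemma}

\begin{proof}
We have $P_w^*=P_{w_n}\cdots P_{w_1}$. The operator $R=P_wP_w^*$ is positive
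semidefinite, and $\xi$ is its largest eigenvalue on the space $H_0$ of mean-zero
functions. By Lemma~\ref{lemma:mon}(i), $R$ maps increasing functions to increasing
functions.

Any function becomes increasing after adding a large multiple of $\abs A-\Ex\abs A$.
So the increasing elements of $H_0$ span $H_0$, and one of them, say $g$, has a
non-zero projection $g'$ onto the $\xi$-eigenspace of $R$ in $H_0$. Since
$g'=\lim_{k\to\infty}\xi^{-k}R^kg$, the function $g'$ is increasing. Take
$f=g'/\norm{g'}$.
\end{proof}

The last lemma holds in any Hilbert space. Its proof is the dyadic argument of the
Rademacher-Menshov theorem. Logarithms of a similar origin appear in Oswald's analysis
of the Gauss-Seidel and SOR methods \cite{Os}.

\begin{lemma}\label{lemma:dyadic}
Let $D_1,\dots,D_m$ be orthogonal projections with mutually orthogonal ranges. Let
$g_0,\dots,g_m$ be vectors and $a_0\ge\dots\ge a_m$ real numbers such that
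$\norm{g_i-g_j}^2\le a_i-a_j$ for all $i\le j$. Then, with
$\ell=\lceil\log_2(m+1)\rceil$,
\[
\sum_{j=1}^m\norm{D_j(g_0-g_j)}^2\;\le\;\ell^2\,(a_0-a_m).
\]
\end{lemma}

\begin{proof}
For $1\le j\le m$ and $0\le s\le\ell$ put $j(s)=2^s\lfloor j/2^s\rfloor$. Then $j(0)=j$,
and $j(\ell)=0$ because $2^\ell>m$. Telescoping and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:levels}
\sum_{j=1}^m\norm{D_j(g_0-g_j)}^2\le
\ell\sum_{s=0}^{\ell-1}\sum_{j=1}^m\norm{D_j\bigl(g_{j(s+1)}-g_{j(s)}\bigr)}^2 .
\end{equation}
Fix $s$, and let $I_s$ be the set of multiples $i\ge0$ of $2^{s+1}$ with $i+2^s\le m$.
For each $j$, either $j(s+1)=j(s)$, or $(j(s+1),j(s))=(i,i+2^s)$ for some $i\in I_s$.
We group the indices $j$ according to $i$ and apply Bessel's inequality in each group.
This bounds the inner sum in \eqref{eq:levels} by
\[
\sum_{i\in I_s}\norm{g_i-g_{i+2^s}}^2\le\sum_{i\in I_s}(a_i-a_{i+2^s})\le a_0-a_m ,
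\]
since the intervals $[i,i+2^s]$, $i\in I_s$, are disjoint.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Let $f\in L_2(\mu)$. Projections have norm at most one, so \eqref{eq:TP} gives
\[
\norm{D_jf}\le\norm{(I-T_{e_j})f}=\norm{(I-T_{e_j})(f-P_{e_j}f)}\le\norm{f-P_{e_j}f}.
\]
We square and sum over $j$. By Lemma~\ref{lemma:D} and \eqref{eq:forms},
\begin{equation}\label{eq:order}
\ip f{(I-\SW)f}\;\le\;m\ip f{(I-\SB)f}\;\le\;2m\ip f{(I-\HB)f}.
\end{equation}
The claimed inequalities follow from \eqref{eq:var}.

Now let $G$ be a tree. Then $\mu$ is a product measure, and $\lambda(\HB)=1/(2m)$.
Given $A$, the edges outside $A$ belong to $E(\sigma)$ independently with probability
$1/q$. Consider the two-state chain in which an edge is present after one step with
probability $p$ if it was present before, and with probability $p/q$ otherwise. Its
second eigenvalue is $p-p/q$. The chain $\SW$ runs it independently on all edges, and
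$\SB$ runs it on one random edge. Hence
\[
\lambda(\SW)=m\,\lambda(\SB)=1-p+p/q=(1-p+p/q)\cdot2m\,\lambda(\HB).
\]
Letting $p\to0$ shows that the constant $2$ is optimal.
\end{proof}

By the min-max principle, \eqref{eq:order} compares all eigenvalues of the three
chains, and not only their gaps.

We prove Theorem~\ref{th:sweep} in a stronger form, which bounds the operator norm of
the sweep.

\begin{theorem}\label{th:norm}
For every schedule $w$, and with $\ell=\lceil\log_2(m+1)\rceil$,
\[
\norm{P_w-S_\mu}^2\;\le\;1-\frac{\lambda(\SW)}{\ell^2}.
\]
\end{theorem}

\begin{proof}
Let $\xi$ be the left-hand side. As $\lambda(\SW)\le1$, we may assume that $\xi>0$.
Take $f$ from Lemma~\ref{lemma:eigen} and set $f_0=f$ and $f_k=P_{w_k}f_{k-1}$. Then
$f_n=P_w^*f$, so $\norm{f_n}^2=\xi$.

Let $k_1<\dots<k_m$ be the positions in $w$ at which an edge occurs for the first
time. Order the edges by $e_j=w_{k_j}$, and let $D_j$ be the projections of
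Lemma~\ref{lemma:D} for this order. Put $g_0=f$ and $g_j=f_{k_j}$. Since $g_j$ lies in
the range of $P_{e_j}$, we have $D_jg_j=0$. By Lemma~\ref{lemma:mon}(ii), the
assumption of Lemma~\ref{lemma:dyadic} holds with $a_j=\norm{g_j}^2$. Therefore
\begin{align*}
\lambda(\SW)\;\le\;\ip f{(I-\SW)f}
\;&=\;\sum_{j=1}^m\norm{D_j(g_0-g_j)}^2\\
&\le\;\ell^2\bigl(1-\norm{g_m}^2\bigr)\;\le\;\ell^2(1-\xi).\qedhere
\end{align*}
\end{proof}

Theorem~\ref{th:sweep} follows from Theorem~\ref{th:norm}, \eqref{eq:norm} and
$\sqrt{1-x}\le1-x/2$. On a tree $\lambda(P_w)=1$, so the factor in
Theorem~\ref{th:sweep} is optimal up to $O(\log^2m)$.

\section{Proof of Theorem~\ref{th:mix}}\label{sec:proof3}

Inequality \eqref{eq:order} also compares log-Sobolev constants, but this is not
enough. Already for $q=1$, where SW mixes in one step, $\alpha(\SW)$ is $O(1/m)$; see
also \cite[Remark~3.2]{BCPSV}. We work instead with $\Ent(f\mid\sigma)$, the entropy
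that is lost in the coloring step. It is known that entropy inequalities for the FKES
measure can be passed on to local chains, see \cite[Sections~6 and~8]{BCPSV}. There
they are derived from spatial mixing on bipartite graphs of bounded degree. Our task
is to obtain such an inequality on every graph from $\tau_\infty(\SW)$ alone.

\subsection{Technical lemmas}

The first lemma is an elementary hypercontractive estimate.

\begin{lemma}\label{lemma:hyper}
Let $Q$ be a transition matrix with stationary measure $\mu$, and let $\eta\in(0,1)$.
Suppose that $\abs{Q(A,B)/\mu(B)-1}\le\eta$ for all $A,B$. Then
\[
\ip{f^{1-\eta}}{Qf^{1-\eta}}\;\le\;1\qquad\text{for all $f>0$ with $\Ex f=1$.}
\]
\end{lemma}

\begin{proof}
Write $f^{1-\eta}=av$ with $a>0$ and $\Ex v=1$. By stationarity, the assumption and
(E3),
\[
\ip v{Qv}=1+\ip{v-1}{(Q-S_\mu)(v-1)}\le1+\eta\,(\Ex\abs{v-1})^2\le\ee^{2\eta\Ent(v)} .
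\]
Jensen's inequality for the probability measure $v\mu$ gives
\[
1=\Ex f=a^{1/(1-\eta)}\,\Ex\bigl[v\cdot v^{\eta/(1-\eta)}\bigr]
\ge\bigl(a\,\ee^{\eta\Ent(v)}\bigr)^{1/(1-\eta)} .
\]
Hence $a^2\ip v{Qv}\le1$.
\end{proof}

We now pass from $t$ full steps to a single coloring step. The result is an analogue
of the lower bound on the log-Sobolev constant in terms of the continuous-time $L_2$
mixing time in \cite{DSC}. The proof glues copies of one measure along a path, as in
entropy proofs of inequalities for numbers of walks in graphs (see e.g.\ \cite{KR}).

\begin{lemma}\label{lemma:half}
For all $f\ge0$ in $L_2(\mu)$,
\[
\Ent(f)\;\le\;4\,\tau_\infty(\SW)\,\Ent(f\mid\sigma).
\]
\end{lemma}

\begin{proof}
By continuity and homogeneity we may assume $f>0$ and $\Ex f=1$. Let
$t=\tau_\infty(\SW)\ge1$ and $\eta=\ee^{-1}$, and let $g=\T f$, which is a function of
$\sigma$.

Let $\mathbb P$ be the law of a stationary SW trajectory
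$(A_0,\sigma_1,A_1,\dots,\sigma_t,A_t)$. That is, $A_0$ has law $\mu$, the coloring
$\sigma_i$ is drawn from $\nu(\cdot\mid A_{i-1})$, and $A_i$ is drawn from
$\nu(\cdot\mid\sigma_i)$. Let $\mathbb Q$ be defined in the same way with the
probability measure $f\nu$ in place of $\nu$. The measure $f\nu$ has edge marginal
$f\mu$, and its conditional laws are $\nu(\sigma\mid A)$ and
$\nu(A\mid\sigma)f(A)/g(\sigma)$. Hence
\[
W:=\frac{d\mathbb Q}{d\mathbb P}=f(A_0)\prod_{i=1}^t\frac{f(A_i)}{g(\sigma_i)} .
\]
Under $\mathbb Q$, each $A_i$ has law $f\mu$ and each pair $(\sigma_i,A_i)$ has law
$f\nu$. It follows that
\[
\Ex_{\mathbb Q}\log f(A_i)=\Ent(f),\qquad
\Ex_{\mathbb Q}\log W=\Ent(f)+t\Ent(f\mid\sigma).
\]
We apply Lemma~\ref{lemma:hyper} to $Q=\SW^t$, and then Jensen's inequality:
\begin{align*}
0\;\ge\;\log\ip{f^{1-\eta}}{\SW^tf^{1-\eta}}
&=\log\Ex_{\mathbb Q}\biggl[\frac{f(A_0)^{1-\eta}f(A_t)^{1-\eta}}W\biggr]\\
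&\ge2(1-\eta)\Ent(f)-\Ent(f)-t\Ent(f\mid\sigma).
\end{align*}
Since $1-2\eta>1/4$, this proves the lemma.
\end{proof}

\subsection{Proof}

Let $t_*=\tau_\infty(\SW)$ and let $f\ge0$ be a function of $A$. We apply (E2) to each
of the product measures $\nu(\cdot\mid\sigma)$, average over $\sigma$, and use (E1).
This gives
\[
\Ent(f\mid\sigma)\le\sum_{e\in E}\Ent(f\mid\sigma,A\setminus e)
\le\sum_{e\in E}\Ent(f\mid A\setminus e).
\]
With Lemma~\ref{lemma:half} we arrive at
\begin{equation}\label{eq:AT}
\Ent(f)\;\le\;4t_*\sum_{e\in E}\Ent(f\mid A\setminus e).
\end{equation}

We have $\Ent(P_ef)=\Ent(f)-\Ent(f\mid A\setminus e)$. So, by convexity and
\eqref{eq:AT},
\[
\Ent(\HB f)\le\Ent(f)-\frac1{2m}\sum_{e\in E}\Ent(f\mid A\setminus e)
\le\Bigl(1-\frac1{8mt_*}\Bigr)\Ent(f).
\]
Let $f$ be the density of the point mass at $A_0$ with respect to $\mu$. Then
$\Ent(f)\le bm$ by \eqref{eq:min}, and by reversibility $\HB^tf$ is the density of
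$\HB^t(A_0,\cdot)$. Now (E3) yields
\[
\Bigl(\sum_B\abs{\HB^t(A_0,B)-\mu(B)}\Bigr)^2\le2bm\,\ee^{-t/(8mt_*)} .
\]
This is at most $\ee^{-2}$ for $t\ge8mt_*(3+\log(bm))$, which proves the first
inequality of Theorem~\ref{th:mix}.

Given $A\setminus e$, both states of $e$ have probability at least $\ee^{-b}$, and
$b\ge\log4>1$. So for every real $f$, (E4) gives
\[
\Ent(f^2\mid A\setminus e)\le(2+b)\norm{f-P_ef}^2\le3b\norm{f-P_ef}^2 .
\]
Inserting this in \eqref{eq:AT} and using \eqref{eq:forms}, we obtain
\[
\Ent(f^2)\le24\,b\,m\,t_*\ip f{(I-\HB)f},
\]
which is the third inequality. The second follows from it by Lemma~\ref{lemma:DSC}
with $K=bm$. \qed

\begin{remark}\label{rem:sharp}
Fix $q$, let $G$ be a tree with $m\ge4q$ edges, and let $p=1/m$. The two-state chain
from the proof of Theorem~\ref{th:gap} has second eigenvalue at most $1/m$ and
stationary probabilities at least $1/(qm)$. Its three-step density is therefore within
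$q/m^2$ of $1$. Since $\ee^{q/m}-1<\ee^{-1}$, we get $\tau_\infty(\SW)\le3$, and
Theorem~\ref{th:mix} gives $\tau(\HB)=O(m\log m)$.

This is the correct order. After at most $\frac12m\log m$ steps of $\HB$, the number of
edges that were never updated has mean at least $\sqrt m$, and its variance is at most
its mean. So the chain started in $E$ still contains $\sqrt m/2$ edges with probability
tending to one, whereas $\Ex\abs A\le1$ under $\mu$.
\end{remark}

\begin{remark}\label{rem:CM}
In comparing $\SW$ with $\HB$ and $P_w$, we used about $\sigma$ only that it takes
finitely many values and makes the edges conditionally independent. The properties of
$r_e$ hold for all real $q\ge1$. For such $q$, declare each component of $(V,A)$ active
independently with probability $1/q$. Let $\sigma$ record the set of active vertices
and the edges of $A$ in the inactive components. Given $\sigma$, the edges between
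active vertices are present independently with probability $p$, and all other edges
are determined. The operator $M\T$ is then the Chayes-Machta dynamics $P_{\rm CM}$
\cite{CM}. Hence $\lambda(P_{\rm CM})\le2m\,\lambda(\HB)$, and Theorems~\ref{th:sweep}
and~\ref{th:mix} hold for all real $q\ge1$ with $P_{\rm CM}$ in place of $\SW$.
\end{remark}

\section{Application to the square lattice}\label{sec:square}

We use the following result of Blanca, Caputo, Parisi, Sinclair and Vigoda, see
\cite[Sections~1.1, 1.2 and~2.1]{BCPSV}, which builds on \cite{CP}. Let $q\ge2$ be an
integer and $p<p_c(q)$. Consider the FKES measure on a square in $\Z^2$, either without
conditioning or conditioned on all boundary vertices having color $1$. Then there is
$C=C(p,q)$, independent of the square, such that
\begin{equation}\label{eq:SE}
\Ent(F)\le C\bigl(\Ent(F\mid\sigma)+\Ent(F\mid A)\bigr)\qquad\text{for all }F\ge0 .
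\end{equation}
Take $F=1+\varepsilon f$ with $f$ a function of $A$. The last term of \eqref{eq:SE}
vanishes, and letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:SEvar}
\Var(f)\le C\,\Ex\bigl[(f-\Ex[f\mid\sigma])^2\bigr].
\end{equation}

\begin{proof}[Proof of Corollary~\ref{coro:square}]
Here $m=2L(L-1)$. For $p<p_c(q)$, inequality \eqref{eq:SEvar} together with
\eqref{eq:var} and \eqref{eq:forms} says that $\lambda(\SW)\ge1/C$. So
Theorem~\ref{th:sweep} gives the claim.

For $p>p_c(q)$ we pass to the planar dual $G^\dag$ of $\Z_L^2$, as in \cite{U1}. Send
$A$ to the set of dual edges that cross no edge of $A$. This bijection transforms $\mu$
into the RC measure on $G^\dag$ with parameters $q$ and $p^*$, where
$p^*/(1-p^*)=q(1-p)/p$; see \cite[Section~6.1]{Gr}. Note that $p^*<p_c(q)$. The
bijection turns $P_e$ into the heat-bath update of the dual edge, so $P_w$ has the same
eigenvalues as a sweep on $G^\dag$. By Theorem~\ref{th:sweep}, it remains to bound the
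SW gap on $G^\dag$ at $p^*$ from below.

The graph $G^\dag$ arises from $\Z_{L+1}^2$ by deleting the edges between boundary
vertices and merging all boundary vertices into one vertex $v^*$. So \eqref{eq:SEvar},
for the conditioned measure and for functions that ignore the deleted edges, is an
inequality for the FKES measure on $G^\dag$ conditioned on $\sigma(v^*)=1$. By the
symmetry of the colors, this conditioning does not change the law of $(E(\sigma),A)$.
Also, $\Ex[f\mid\sigma]$ depends only on $E(\sigma)$. Hence \eqref{eq:SEvar} holds on
$G^\dag$ without the conditioning, and the SW gap there is at least $1/C(p^*,q)$.
\end{proof}

\section{Conclusion}

On every graph, $m$ random single-bond updates have, to first order, at least the
spectral gap of one Swendsen-Wang step, and trees are extremal. For heat-bath sweeps in
a fixed order we lose only a squared logarithm. For uniform mixing times at fixed $p$
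and $q$ we lose only one logarithm. The proofs use that the RC measure is a mixture of
product measures and, for sweeps, that it is monotone. They may therefore be useful for
other auxiliary variable algorithms.

Two questions remain open. We do not know whether the factor $\log^2m$ in
Theorem~\ref{th:sweep} can be replaced by a constant. We also do not know whether
Theorem~\ref{th:mix} has a counterpart with the total variation mixing time of the
Swendsen-Wang dynamics on the right-hand side.

\end{document}
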